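# Oracle bandwidth selection from one realization of a strongly Rayleigh point process

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The best bandwidth of a kernel intensity estimator depends on the unknown interaction between the points. We determine when one pattern nevertheless suffices to match it up to a uniform factor, for finite strongly Rayleigh processes on $\mathbb R^d$ with square-integrable intensity. This class contains Poisson, binomial and Hermitian determinantal processes. The risk is mean integrated square error on $\mathbb R^d$, without edge correction. Using cross-validation with spatially oscillating retention probabilities, we construct a selector whose risk, for a second-order kernel and $d\ge2$, is at most a constant times that of the best bandwidth. The constant depends only on the dimension and the kernel. There is no remainder term, and no condition on the smoothness of the intensity, stationarity, mixing or sample size. For a kernel of order $k\ge2$, such a guarantee is attainable if and only if $4k\le d(d+2)$. When this inequality is strict, and the intensity is a growing multiple of a fixed bounded density with $k$ square-integrable derivatives, the factor is asymptotically at most one, however the interaction varies within the class.

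*Some key words:* determinantal point process; kernel intensity estimation; oracle inequality; stable polynomial; thinning

## 1. INTRODUCTION

Cronie et al. (2024) introduced cross-validation for general point processes, splitting a pattern by thinning and measuring how well one part predicts the other. Their main application, following Cronie & van Lieshout (2018), was to select a bandwidth from one pattern without modelling the interaction. The evidence for these selectors is numerical, and the subsequent theory of Jansson & Cronie (2024) concerns parametric Gibbs models. This leaves a basic question: can a rule that sees one pattern do as well as an oracle that knows both the intensity and the interaction?

Under independence, much is known. Least-squares cross-validation is asymptotically optimal (Stone, 1984; Brooks & Marron, 1991), and there are oracle inequalities with additive remainders (Reynaud-Bouret, 2003; Goldenshluger & Lepski, 2011; Lacour et al., 2017). These results use the known form of the variance. Van Lieshout (2020) allows interaction but superposes independent replicates, so that the leading variance is that of a Poisson process. For regression, Hall et al. (1995) give asymptotic results under stationary dependent errors. In one inhomogeneous repulsive pattern, however, the variance may be smaller than the Poisson variance by an unknown factor, which can be a power of the sample size and can change with scale and location.

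We answer the question for all finite strongly Rayleigh processes with intensity $\rho\in L^2(\mathbb R^d)$. For the kernel estimator $\widehat\rho_\theta$ without edge correction, we construct a bandwidth $\widehat\theta$ such that
$$
E\|\widehat\rho_{\widehat\theta}-\rho\|_2^2\le C\inf_{\theta>0}E\|\widehat\rho_\theta-\rho\|_2^2
$$
throughout the class, whenever the order $k\ge2$ of the kernel satisfies $4k\le d(d+2)$. When this condition fails, we prove that no estimator satisfies such a bound. For the usual second-order kernels, the answer is therefore positive in the plane and in higher dimensions, and negative on the line. The right-hand side is the true risk, including all the variance reduction caused by repulsion. We know of no earlier bound of this form even for independent samples.

The proof rests on two consequences of repulsion. First, the noise energy must grow geometrically as the resolution increases, so a failure of the observed energy to grow reveals trend. Second, the noise cannot be arbitrarily small, and its least possible size pays for the errors of the selector exactly when $4k\le d(d+2)$.

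The first step is related to the quasi-optimality rule in inverse problems. Bauer & Reiß (2008) analyse that rule on average over a Gaussian prior, assuming geometric behaviour of both bias and variance. Here the growth of the variance is proved, and nothing is assumed about the bias. Our final comparison with a pilot estimate follows the double kernel idea of Devroye (1989).

Proofs are collected in the supplementary material at the end, whose labels carry the prefix S.

## 2. PRELIMINARIES

### 2.1. *Strongly Rayleigh point processes*

Let $X$ be a finite simple point process on $\mathbb R^d$ with intensity $\rho$. Write $N=\#X$, $n=E(N)$, $X(f)=\sum_{x\in X}f(x)$ and $\rho(f)=\int f\rho$, and let $\alpha^{(m)}$ be the $m$th factorial moment measure. A polynomial is *stable* if it does not vanish when all its arguments lie in the open upper half-plane. The following definition is based on Borcea et al. (2009) and Liggett & Vandenberg-Rodes (2011).

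DEFINITION 1. *The process $X$ is strongly Rayleigh if, for every finite Borel partition $A_1,\ldots,A_m$ of $\mathbb R^d$, the vector $(X(A_1),\ldots,X(A_m))$ is a limit in distribution of bounded count vectors with stable probability generating functions. We write $\mathcal R_d$ for the class of such processes with $\rho\in L^1\cap L^2$ and $n>0$.*

For a determinantal process with a Hermitian trace-class kernel $0\le K\le I$ (Lavancier et al., 2015), the generating function is $\det(I-K+\sum_i z_iK^{1/2}1_{A_i}K^{1/2})$. It is stable when $K$ has finite rank (Borcea et al., 2009), so spectral truncation shows that all these processes are strongly Rayleigh. For independent points with arbitrary densities, the generating function is a product of stable affine factors. This covers binomial processes, stratified samples and, in the limit, Poisson processes. The class is closed under independent superposition.

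### 2.2. *Kernel intensity estimation*

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$, let $H^k$ be the $L^2$-Sobolev space, and let $\mathcal F$ be the Fourier transform, so that $\mathcal FX(\omega)=\sum_{x\in X}e^{-i\omega\cdot x}$. Throughout, the kernel $\kappa\in L^1\cap H^1$ is real and has *order* $k\ge2$, meaning that
$$|1-\mathcal F\kappa(\omega)|\asymp\min(1,|\omega|^k).$$
Every symmetric probability density in $H^1$ with finite variance has order two. With $\kappa_\theta=\theta^{-d}\kappa(\cdot/\theta)$, put
$$
\widehat\rho_\theta(u)=\widehat\rho_\theta(u;X)=\sum_{x\in X}\kappa_\theta(u-x),\qquad R(\theta)=E\|\widehat\rho_\theta-\rho\|^2,\qquad R^*=\inf_{\theta>0}R(\theta),
$$
and $\widehat\rho_\infty=0$. For a process observed in a window, $\rho$ is zero outside it.

Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\kappa$. The volume of the unit ball is $\pi_d$.

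## 3. THINNING-BASED CROSS-VALIDATION

### 3.1. *Constant retention probabilities*

Let $Z$ be a $p$-thinning of $X$ and $Y=X\setminus Z$. The least-squares criterion for this split is
$$
\mathrm{CV}_p(\theta)=\frac{\|\widehat\rho_\theta(\cdot;Y)\|^2}{(1-p)^2}-\frac{2}{p(1-p)}\sum_{x\in Z}\widehat\rho_\theta(x;Y).
$$
It targets a bandwidth of the Poisson order, however strong the repulsion is.

PROPOSITION 1. *Let $\kappa$ be Gaussian, fix $p\in(0,1)$, and let $X_n\in\mathcal R_d$ have intensity $nf$, where $f$ is a smooth density supported in $[-1,1]^d$. As $n\to\infty$, any minimizer of $E\{\mathrm{CV}_p(\theta)\}$ satisfies $\theta_n\asymp n^{-1/(d+4)}$. For $d=2$, the $X_n$ can be chosen so that $R(\theta_n)\ge cn^{1/3}R^*$. The constants here may depend on $p$ and $f$.*

### 3.2. *Wave thinning*

DEFINITION 2. *Let $U$ be uniform on $[0,2\pi]$ and independent of $X$. A wave thinning $Z$ with frequency $\omega\in\mathbb R^d$ is, given $U$, an independent thinning with retention probability $p(u)=\{1+\cos(\omega\cdot u+U)\}/2$.*

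For this split, consider the prediction error of Cronie et al. (2024) with test function one and predictor $\widehat\rho_\theta(\cdot;Y)$. It equals $\mathcal I_\omega=\#Z-\#Y$. Expanding the square and averaging over the split gives
$$
2E(\mathcal I_\omega^2\mid X)-N=N+\sum_{x\ne y}\cos\{\omega\cdot(x-y)\}=|\mathcal FX(\omega)|^2,
$$
which is the periodogram of Bartlett (1964).

Let $P_t$ retain the frequencies $|\omega|\le t$ of a function or finite measure. Fix $L>2$ and put $t_j=L^j$ for $j\in\mathbb Z$. The *discrepancy at scale $j$* is
$$
D_j=(2\pi)^{-d}\int_{t_{j-1}<|\omega|\le t_j}\{2E(\mathcal I_\omega^2\mid X)-N\}\,\mathrm d\omega=\|(P_{t_j}-P_{t_{j-1}})X\|^2.
$$
No splits need to be simulated, since
$$
\|P_tX\|^2=c_dt^d\sum_{x,y\in X}\psi\{t(x-y)\},\tag{1}
$$
where $c_d=\pi_d(2\pi)^{-d}<1$ and $\psi$ is the characteristic function of the uniform distribution on the unit ball.

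## 4. POINT PROCESS FLUCTUATIONS

### 4.1. *Concentration at the true variance*

Add a point $\partial$ to $\mathbb R^d$, extend functions by $f(\partial)=0$, and write $\nabla f(x,y)=f(x)-f(y)$. Define a symmetric measure $\nu$ on $(\mathbb R^d\cup\{\partial\})^2$ by
$$
\nu=\rho\otimes\rho-\alpha^{(2)}\ \text{ on }\mathbb R^{2d},\qquad \nu(A\times\{\partial\})=\operatorname{cov}\{X(A),N\},\qquad\nu\{(\partial,\partial)\}=0.
$$
Its marginal on $\mathbb R^d$ has density $\rho$. Expanding the square shows that, for bounded real $f$,
$$
\operatorname{var}X(f)=\frac12\int(\nabla f)^2\,\mathrm d\nu.\tag{2}
$$

LEMMA 1. *If $X\in\mathcal R_d$, then $\nu\ge0$ and $\alpha^{(m)}\le\rho^{\otimes m}$ for all $m$. For bounded real $f$,*
$$
\log E\,e^{X(f)-\rho(f)}\le\int(\cosh\nabla f-1)\,\mathrm d\nu,\qquad
|E\,e^{iX(f)}|\le\exp\Big\{-\int\sin^2(\nabla f/2)\,\mathrm d\nu\Big\}.\tag{3}
$$

LEMMA 2. *Let $X\in\mathcal R_d$, and let $\phi$ be a measurable map into a separable real Hilbert space, with $\|\phi(x)\|\le b$ for some $b>0$. Put*
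$$\eta=X(\phi)-\rho(\phi),\qquad V=E\|\eta\|^2,\qquad \tau=b^2+\sup_{\|h\|=1}E\langle h,\eta\rangle^2.$$
*There is an absolute constant $C_0$ such that*
$$
\operatorname{pr}\{\|X(\phi)\|^2<V/16\}\le3e^{-V/(64\tau)},\tag{4}
$$
$$
\operatorname{pr}(\|\eta\|^2\ge y)\le C_0\exp\{-(y/\tau)^{1/3}/C_0\}\qquad(y\ge C_0V).\tag{5}
$$

Pemantle & Peres (2014) prove concentration for strongly Rayleigh measures on a scale set by the number of points. For determinantal processes, Breuer & Duits (2014) and Bardenet et al. (2024) obtain bounds involving the true variance. We need dimension-free bounds, and in particular (4), which shows that the trend is unlikely to conceal the noise.

### 4.2. *Properties of the risk across scales*

For $t>0$, define
$$
s(t)=\operatorname{var}N+\int_{\mathbb R^{2d}}\min(1,t^2|x-y|^2)\,\mathrm d\nu,\qquad v(t)=t^ds(t),
$$
$$
\beta(t)=\|\rho-P_t\rho\|^2,\qquad B(t)=(2\pi)^{-d}\int\min(1,|\omega|/t)^{2k}|\mathcal F\rho(\omega)|^2\,\mathrm d\omega\ge\beta(t).
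$$
Let $M>0$ be the unique solution of $\int(\rho-M)_+^2=M$. It is an effective height of the intensity, and $M\le\min(\|\rho\|_\infty,\|\rho\|^2)$.

LEMMA 3. *Let $X\in\mathcal R_d$ and $t>0$.*

*(a) We have $s(t)\le n$, and $\ell^dv(t)\le v(\ell t)\le\ell^{d+2}v(t)$ for $\ell\ge1$.*

*(b) Uniformly in $L\ge2$,*
$$E\|P_t(X-\rho)\|^2\asymp E\|(P_t-P_{t/L})(X-\rho)\|^2\asymp v(t),\qquad R(1/t)\asymp B(t)+v(t).$$

*(c) We have $\|\rho\|^2\le(2n+1)M$ and $s(t)\ge cn\min\{1,(nt^d/\|\rho\|^2)^{2/d}\}$. Hence*
$$s(t)\ge cn\min\{1,(t^d/M)^{2/d}\}\qquad(n\ge1).\tag{6}$$

*(d) Lemma 2 applies to $P_tX$ and to $(P_t-P_{t/L})X$, with $b^2=t^d$ and $\tau\le C(M+t^d)$.*

The relation between dimension and kernel order enters through the next lower bound.

LEMMA 4. *Let $X\in\mathcal R_d$, $4k\le d(d+2)$ and $t>0$. If $n\ge1$, then $M+t^d\le CR(1/t)$. If $n<1$, then $\|\rho\|^2\le CR(1/t)$.*

## 5. THE NEW BANDWIDTH SELECTOR

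### 5.1. *Finite-sample properties*

By Lemma 3, noise alone makes the expected discrepancy grow by a factor of at least $cL^d$ from one scale to the next. We locate the last scale at which the observed discrepancy fails to double.

DEFINITION 3. *Let*
$$
\widehat\jmath=\sup\{j\in\mathbb Z:\ D_{j+1}+t_{j+1}^d\le2D_j\},\qquad\widetilde\rho=P_{t_{\widehat\jmath}}X,
$$
*with $\widehat\jmath=-\infty$ and $\widetilde\rho=0$ if the set is empty. The selected bandwidth $\widehat\theta$ is the largest minimizer of $\|\widehat\rho_\theta-\widetilde\rho\|$ over $(0,\infty]$.*

For a nonempty pattern, (1) gives $D_{j+1}/D_j\to L^d>2$ as $j\to\infty$, so $\widehat\jmath<\infty$. The minimizer exists because the criterion is continuous and diverges as $\theta\to0$. The empty pattern gives $\widehat\theta=\infty$.

THEOREM 1. *There is $L_0=L_0(d)$ such that, if $L\ge L_0$ and $4k\le d(d+2)$, then*
$$
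E\|\widehat\rho_{\widehat\theta}-\rho\|^2\le CL^{2d+4}R^*\qquad\text{for every }X\in\mathcal R_d .
$$

Taking $L=L_0$ gives a factor depending only on $d$ and $\kappa$. The condition on $k$ and $d$ is necessary, even for estimators that are not of kernel type.

THEOREM 2. *Let $4k>d(d+2)$. For all large $m$ and every possibly randomized estimator $\check\rho$, there is $X\in\mathcal R_d$, with smooth compactly supported intensity and $E(N)\le2m$, such that*
$$
E\|\check\rho-\rho\|^2\ge c(\log m)^{2k/(2k+d)}R^*.
$$

Theorem 1 follows from Lemma 4 and a bound for the pilot estimate that holds in every dimension.

PROPOSITION 2. *For $d\ge1$, $L\ge L_0(d)$, $X\in\mathcal R_d$ and every $t>0$,*
$$
E\|\widetilde\rho-\rho\|^2\le C\big[\beta(t)+L^{2d+4}\{v(t)+t^d\}+L^{-d}M\big].
$$

### 5.2. *Large sample properties*

In the next result, the processes for different $n$ need have nothing in common except the shape of the intensity.

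THEOREM 3. *Let $4k\le d(d+2)$, fix $L\ge L_0$, and let $f\in H^k$ be a bounded probability density. For any sequence $X_n\in\mathcal R_d$ with intensities $\rho=nf$,*
$$
\limsup_{n\to\infty}\frac{E\|\widehat\rho_{\widehat\theta}-\rho\|^2}{R^*}\le1+CL^{-d/2}.
$$
*The right-hand side can be replaced by $1$ if $R^*/n\to\infty$, which always holds when $4k<d(d+2)$.*

### 5.3. *Cox processes*

Applying Theorem 1 conditionally gives a guarantee for the realized intensity, which is the target considered by Diggle (1985).

COROLLARY 1. *Let $L\ge L_0$ and $4k\le d(d+2)$. Suppose that, given some random element, $X$ belongs to $\mathcal R_d$ and has intensity $\Lambda$. This includes Cox processes with $0\ne\Lambda\in L^1\cap L^2$ almost surely. Then*
$$E\|\widehat\rho_{\widehat\theta}-\Lambda\|^2\le CL^{2d+4}\inf_\theta E\|\widehat\rho_\theta-\Lambda\|^2 .$$

No estimator has a uniform guarantee for the marginal intensity of all Cox processes, because of the ambiguity between trend and clustering noted by Bartlett (1964). Indeed, let $\Lambda$ be $m\ge1$ times a Gaussian density with scale $r\le1/2$ and a standard normal centre. Then $E\|\Lambda-\rho\|^2\ge cm^2r^{-d}$. The oracle risk for $\rho$ is at most $\|\rho\|^2\le Cm^2$. By Lemma 3, that of the Poisson process given $\Lambda$ is at most $Cm^2r^{-d}m^{-2k/(2k+d)}$. An estimator within a factor $K$ of both would satisfy $1\le CK\{r^d+m^{-2k/(2k+d)}\}$, by the triangle inequality. This fails as $r\to0$ and $m\to\infty$.

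## 6. DISCUSSION

For strongly Rayleigh processes in two or more dimensions, one pattern suffices to tune a second-order kernel estimator to within a uniform factor, without a model for the interaction. The constants in our proofs are large, and we have not studied the numerical choice of $L$. The results do not cover edge-corrected oracles or general Gibbs processes. When $4k>d(d+2)$, the exact growth of the best attainable factor remains open.

## SUPPLEMENTARY MATERIAL

### S1. *Proof of Lemma 1*

We use two published results.

* The homogenization of a stable polynomial with nonnegative coefficients is stable (Borcea et al., 2009, §4).
* Let $p(t,a,b)$ be real and homogeneous of degree $r$, with $p(1,0,0)=1$ and only real roots in $t$ for all real $a,b$. Then $p=\det(tI+aH_1+bH_2)$ for real symmetric $r\times r$ matrices $H_1,H_2$ (Helton & Vinnikov, 2007; Lewis et al., 2005).

First let $(\zeta_1,\ldots,\zeta_m)$ have a stable generating polynomial $g$ of degree $r\ge1$; degree zero is trivial. Put $\zeta_0=r-\sum_{i\ge1}\zeta_i$, $G(z)=E\prod_{i\ge0}z_i^{\zeta_i}$ and $\mathbf 1=(1,\ldots,1)$. Since $G$ is stable and real, the second result gives, for any real vectors $x,y$,
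$$G(t\mathbf 1+ax+by)=\det(tI+aH_1+bH_2).$$
Define
$$c_{ij}=-\partial_i\partial_j\log G(\mathbf 1)=1(i=j)E\zeta_i-\operatorname{cov}(\zeta_i,\zeta_j),$$
so that $\sum c_{ij}=r$. Taking second logarithmic derivatives at $(t,a,b)=(1,0,0)$ yields
$$
\operatorname{tr}H_1^2=\sum c_{ij}x_ix_j,\qquad\operatorname{tr}H_1H_2=\sum c_{ij}x_iy_j,\qquad\operatorname{tr}H_2^2=\sum c_{ij}y_iy_j.
$$
If $x$ has nonnegative entries, then $\det(tI+H_1)>0$ for all $t>0$, so $H_1$ is positive semidefinite. The same holds for $y$ and $H_2$. Taking coordinate vectors gives $c_{ij}\ge0$.

A positive semidefinite $r\times r$ matrix $H$ satisfies $\det H\le\exp(\operatorname{tr}H-r)$. Let $f_0=0$ and $f_1,\ldots,f_m\in\mathbb R$. With $x_j=e^{f_j}$, $y_j=e^{-f_j}$ and $H=H_1^{1/2}H_2H_1^{1/2}$, we obtain
$$
E\,e^{\sum f_j\zeta_j}\;E\,e^{-\sum f_j\zeta_j}\le\exp\sum c_{ij}\{\cosh(f_i-f_j)-1\}.
$$
By Jensen's inequality, the second factor is at least $\exp(-\sum f_jE\zeta_j)$. With $x_j=\cos f_j$, $y_j=\sin f_j$ and $H=(H_1-iH_2)(H_1+iH_2)$, we obtain
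$$
|E\,e^{i\sum f_j\zeta_j}|^2\le\exp\sum c_{jl}\{\cos(f_j-f_l)-1\}.
$$

If $\partial_ig\ne0$, then $\partial_ig/\partial_ig(\mathbf 1)$ is a stable generating polynomial, by the Gauss–Lucas theorem. Its means do not exceed those of $g$, because $c_{ij}\ge0$. By induction, every factorial moment of $(\zeta_1,\ldots,\zeta_m)$ is at most the corresponding product of means.

Now apply this to the approximating vectors in Definition 1. Their totals have real-rooted generating functions, so they are sums of independent Bernoulli variables. The variance of each total is therefore at most its mean, and tightness forces the means to be bounded. All exponential moments are then bounded, so the inequalities pass to the limit. With $A_0=\{\partial\}$, we have $c_{ij}\to\nu(A_i\times A_j)$ for $(i,j)\ne(0,0)$, and $c_{00}$ contributes nothing. Since the partition is arbitrary, this proves the inequalities between measures, and (3) for step functions. Uniform approximation gives (3) for bounded $f$. ∎

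### S2. *Proof of Lemma 2*

By projection and passage to the limit, we may assume finite dimension. Let $g$ be an independent standard Gaussian vector, and let $\Sigma$ be the covariance matrix of $\eta$. By (2),
$$\int\langle h,\nabla\phi\rangle^2\,\mathrm d\nu=2\langle h,\Sigma h\rangle,\qquad\int\|\nabla\phi\|^2\,\mathrm d\nu=2V.$$

For (4), put $\lambda^2=1/(2\tau)$ and $F(g)=\|\sin(\lambda\langle g,\nabla\phi\rangle/2)\|_{L^2(\nu)}$. By (3),
$$
E\,e^{-\lambda^2\|X(\phi)\|^2/2}=E\,e^{i\lambda\langle g,X(\phi)\rangle}\le E\,e^{-F(g)^2}.
$$
The function $F$ is $1/2$-Lipschitz. Since $\lambda^2\|\nabla\phi\|^2/2\le1$,
$$
EF^2=\frac12\int\big(1-e^{-\lambda^2\|\nabla\phi\|^2/2}\big)\,\mathrm d\nu\ge\lambda^2V/4 .
$$
The Gaussian Poincaré inequality shows that $\mu=EF$ satisfies $\mu^2\ge(\lambda^2V-1)/4$. Gaussian concentration gives $\operatorname{pr}(F\le\mu/2)\le e^{-\mu^2/2}$. Hence
$$Ee^{-F^2}\le2e^{-\mu^2/4}\le3e^{-\lambda^2V/16},$$
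and Markov's inequality gives (4).

For (5), take $q\ge8$ and put $\lambda^2=q/(V+q^3\tau)$, so that $\lambda bq\le1$. Constants in this argument are absolute. Since $\cosh x-1\le x^2/2+x^4e^{|x|}$, (3) gives
$$
\log E(e^{\lambda\langle g,\eta\rangle}\mid g)\le\lambda^2\langle g,\Sigma g\rangle+W(g),\qquad W(g)=\int\lambda^4\langle g,\nabla\phi\rangle^4e^{\lambda|\langle g,\nabla\phi\rangle|}\,\mathrm d\nu .
$$
By Gaussian concentration, $\langle g,\Sigma g\rangle\le2V+4q\tau$ except with probability $e^{-q}$. The inequalities of Minkowski and Cauchy–Schwarz give
$$
(EW^q)^{1/q}\le C\lambda^4b^2Vq^2e^{4q\lambda^2b^2}\le Cq .
$$
By Markov's inequality, there is thus an event $\mathcal G$, depending only on $g$ and with probability at least $1-2e^{-q}$, on which $E(e^{\lambda\langle g,\eta\rangle}\mid g)\le e^{Cq}$.

Given $\eta$, the event $\langle g,\eta\rangle\ge q^{1/2}\|\eta\|$ has probability at least $3e^{-q}$, since $q\ge8$. Its intersection with $\mathcal G$ has probability at least $e^{-q}$. Therefore
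$$
e^{-q}E\exp(\lambda q^{1/2}\|\eta\|)\le E(1_{\mathcal G}e^{\lambda\langle g,\eta\rangle})\le e^{Cq}.
$$
It follows that $\operatorname{pr}\{\|\eta\|^2>C_1(V+q^3\tau)\}\le e^{-q}$ for an absolute $C_1$. For $y\ge3C_1V$, choose $q^3=y/(3C_1\tau)$. Then $\operatorname{pr}(\|\eta\|^2\ge y)\le e^{8-q}$, which also holds trivially if $q<8$. ∎

### S3. *Proofs of Lemmas 3 and 4*

*Proof of Lemma 3.* Part (a) follows from $\nu\ge0$ and $\operatorname{var}N+\nu(\mathbb R^{2d})=n$.

For (b), identity (2) gives
$$
E|\mathcal F(X-\rho)(\omega)|^2=\operatorname{var}N+\int_{\mathbb R^{2d}}[1-\cos\{\omega\cdot(x-y)\}]\,\mathrm d\nu .
$$
If $w\ge0$ and $0<\int(1+|\omega|^2)w<\infty$, then $\int w(\omega)\{1-\cos(\omega\cdot z)\}\,\mathrm d\omega$ is comparable to $\min(1,|z|^2)$. Indeed, it is continuous, positive for $z\ne0$, of order $|z|^2$ at zero, and tends to $\int w$ at infinity. Apply this and Plancherel's identity with $w$ equal to $1(|\omega|\le1)$, $1(1/2<|\omega|\le1)$ and $|\mathcal F\kappa|^2$. The first two weights bound the weight for any $L\ge2$ from above and below. Finally, the squared bias is comparable to $B(t)$, because $\kappa$ has order $k$.

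For (c), the inequality $\rho\le M+(\rho-M)_+$ gives $\|\rho\|^2\le Mn+M^{1/2}\|\rho\|$, whence $\|\rho\|^2\le(2n+1)M$. Since $\nu\le\rho\otimes\rho$ on $\mathbb R^{2d}$,
$$\nu(|x-y|\le r)\le\pi_dr^d\|\rho\|^2.$$
Choose $r$ to make the right-hand side $n/2$. Then $s(t)\ge(n/2)\min(1,t^2r^2)$, as required.

For (d), let $P$ be either projection and put $\phi(x)=P\delta_x$, so that $\|\phi(x)\|^2\le t^d$. If $\|h\|=1$, then $\langle h,\phi(x)\rangle=Ph(x)$, with $\|Ph\|\le1$ and $\|Ph\|_\infty\le t^{d/2}$. By (2),
$$\operatorname{var}X(Ph)\le2\int(Ph)^2\rho\le2M+2t^{d/2}M^{1/2}.\qquad∎$$

*Proof of Lemma 4.* By Lemma 3(b), we may replace $R(1/t)$ by $B(t)+v(t)$.

Let $n\ge1$ and $a=M/t^d$. If $a\le1$, then (6) gives $v(t)\ge ct^d\ge cM$. If $a>1$ and $B(t)\ge M$, the claim is immediate.

Suppose that $a>1$ and $B(t)<M$. Then $M\le\|P_t\rho\|_\infty$, since otherwise $(\rho-M)_+\le|\rho-P_t\rho|$ would give $M\le\beta(t)<M$. Split the Fourier inversion integral at $|\omega|=\varepsilon t$. Using $|\mathcal F\rho|\le n$ below this level and Cauchy–Schwarz above it, we get, for every $\varepsilon>0$,
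$$
M\le Cn(\varepsilon t)^d+C\Big\{B(t)\,t^d\int_{\varepsilon<|z|\le1}|z|^{-2k}\,\mathrm dz\Big\}^{1/2}.
$$
As $2k\le d+d^2/2$, the integral is at most $C\varepsilon^{-d^2/2}$. Thus
$$a\le Cn\varepsilon^d+Ca^{1/2}\varepsilon^{-d^2/4}.$$
Choose $\varepsilon$ to make the last term $a/2$. This gives $n\ge ca^{1+2/d}$. By (6),
$$v(t)\ge ct^dna^{-2/d}\ge cM\ge ct^d.$$

Now let $n<1$. If $\beta(t)\ge\|\rho\|^2/2$, we are done. Otherwise $\|\rho\|^2\le2\|P_t\rho\|^2\le2n^2t^d\le2nt^d$. Lemma 3(c) then gives $v(t)\ge cnt^d\ge c\|\rho\|^2$. ∎

### S4. *Proof of Proposition 2*

Constants in this proof depend only on $d$. Write
$$\eta_j=P_{t_j}(X-\rho),\qquad F_j=\{D_{j+1}+t_{j+1}^d\le8\|\eta_j\|^2\}.$$

*Step 1: a deterministic bound.* Choose $J$ with $t\le t_J<Lt$. Suppose first that $\widehat\jmath\le J$. Summing $2D_j\le D_{j+1}+t_{j+1}^d$ over $\widehat\jmath<j\le J$ gives
$$
\|P_{t_J}X-\widetilde\rho\|^2=\sum_{\widehat\jmath<j\le J}D_j\le D_{J+1}+2t_{J+1}^d.
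$$

Suppose instead that $\widehat\jmath=j>J$. Then $\|\widetilde\rho-\rho\|^2\le\beta(t)+\|\eta_j\|^2$, and
$$D_{j+1}+t_{j+1}^d\le2D_j\le4\beta(t)+4\|\eta_j\|^2.$$
So either $\|\eta_j\|^2\le\beta(t)$ or $F_j$ occurs.

In all cases,
$$
\|\widetilde\rho-\rho\|^2\le2\beta(t)+2\|\eta_J\|^2+2D_{J+1}+4t_{J+1}^d+\sum_{j\in\mathbb Z}\|\eta_j\|^21_{F_j}.
$$
By Lemma 3(a,b), the first four terms have expectation at most $C[\beta(t)+L^{2d+4}\{v(t)+t^d\}]$.

In Lemma 2 we always have $\tau\le b^2+V$. Hence (5) and Lemma 3 give
$$(E\|\eta_j\|^{20})^{1/10}\le C\{v(t_j)+t_j^d\}\le CL^{-d}Mu_j(1+s_j),$$
where $u_j=t_{j+1}^d/M$ and $s_j=s(t_{j+1})$. By Hölder's inequality, it remains to prove that
$$
\sum_{j\in\mathbb Z}u_j(1+s_j)\operatorname{pr}(F_j)^{9/10}\le C.\tag{S1}
$$

*Step 2: coarse scales.* On $F_j$, either $D_{j+1}<c\,v(t_{j+1})$ or $8\|\eta_j\|^2\ge c\,v(t_{j+1})$. Choose $c$ small enough for (4) to apply to the first event. Since $E\|\eta_j\|^2\le CL^{-d}v(t_{j+1})$, inequality (5) applies to the second once $L\ge L_0(d)$. With Lemma 3(d), this gives
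$$
\operatorname{pr}(F_j)\le C\exp\Big\{-c\Big(\frac{u_js_j}{1+u_j}\Big)^{1/3}\Big\}.\tag{S2}
$$
Both $u_j$ and $u_js_j=v(t_{j+1})/M$ at least double when $j$ increases by one. The terms of (S1) with $u_j\le1$ therefore have a bounded sum.

*Step 3: fine scales.* Let $u_j>1$. By (6) and (S2),
$$\operatorname{pr}(F_j)\le C\exp(-cn^{1/3}),\tag{S3}$$
where the case $n<1$ is trivial. We claim that also
$$\operatorname{pr}(F_j)\le C(1+n)^{80d}u_j^{-4/3}.\tag{S4}$$

This is trivial if $u_j\le32(2n+1)$. Otherwise $32\|\rho\|^2\le t_{j+1}^d$, by Lemma 3(c). Since $\|\eta_j\|^2\le2\|P_{t_j}X\|^2+2\|\rho\|^2$, the event $F_j$ implies that
$$
\|P_{t_{j+1}}X\|^2+t_{j+1}^d/2\le17\|P_{t_j}X\|^2.\tag{S5}
$$
In particular, (1) gives $L^d\le34N^2$.

We have $|\psi(z)|\le\min(1,C_2/|z|)$ for some $C_2=C_2(d)$. Suppose that at most one unordered pair of points is within distance $C_2N^2/t_j$. Then the double sum in (1) is within $3$ of $N$ at both $t_j$ and $t_{j+1}$. Inequality (S5) would give
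$$L^d\{c_d(N-3)_++1/2\}\le17c_d(N+3),$$
which is false when $L^d>204$. Enlarge $L_0$ accordingly. On $F_j$, there are then two distinct pairs, each with separation at most $C_2N^2L/t_{j+1}\le CN^4/t_{j+1}$.

Put $K=u_j^{1/(40d)}$, $r=CK^4/t_{j+1}$ and
$$\varepsilon=\pi_dr^d\|\rho\|^2\le C(1+n)u_j^{-9/10}.$$
We use $\alpha^{(m)}\le\rho^{\otimes m}$. The expected number of choices of two disjoint $r$-close pairs is at most $\varepsilon^2$. For two pairs sharing a point it is at most $\varepsilon^{3/2}$, because $\rho$ integrates to at most $\varepsilon^{1/2}$ over any ball of radius $r$. The probability of two distinct $r$-close pairs is thus at most $\min(1,\varepsilon^2+\varepsilon^{3/2})\le2\varepsilon^{3/2}$. Also,
$$\operatorname{pr}(N>K)\le K^{-80d}E(N^{80d})\le C(1+n)^{80d}u_j^{-2}.$$
Since $27/20>4/3$, these bounds prove (S4).

Finally, raise (S4) to the power $4/5$ and (S3) to the power $1/10$. As $s_j\le n$, the $j$th term of (S1) is at most
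$$C(1+n)^{64d+1}e^{-cn^{1/3}}u_j^{-1/15}\le Cu_j^{-1/15}.$$
The sum of these terms over $u_j>1$ is bounded. ∎

### S5. *Proofs of Theorems 1 and 3*

The definition of $\widehat\theta$ and the triangle inequality give
$$
\|\widehat\rho_{\widehat\theta}-\rho\|\le\inf_\theta\|\widehat\rho_\theta-\rho\|+2\|\widetilde\rho-\rho\|.\tag{S6}
$$

*Proof of Theorem 1.* If $n\ge1$, Proposition 2 and Lemmas 3(b) and 4 give $E\|\widetilde\rho-\rho\|^2\le CL^{2d+4}R(1/t)$ for every $t$. If $n<1$, let $t\to0$ in Proposition 2 and use $M\le\|\rho\|^2$. With Lemma 4, this gives $E\|\widetilde\rho-\rho\|^2\le C\|\rho\|^2\le CR^*$. Now apply (S6). ∎

*Proof of Theorem 3.* Choose $T_n$ with $B(T_n)+v(T_n)\le CR^*$. Since $B(t)\le C_fn^2t^{-2k}$ and $v(t)\le nt^d$, we have $R^*=o(n^2)$. Also $B(t)\ge c_fn^2\min(1,t^{-2k})$, so $T_n\to\infty$.

Fix $\delta\in(0,1)$. Because $f\in H^k$,
$$\beta(\delta T_n)=o(n^2T_n^{-2k})=o(R^*).$$
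Lemmas 3(a) and 4 give $v(\delta T_n)+(\delta T_n)^d\le C\delta^dR^*$. Apply Proposition 2 at $t=\delta T_n$, and let $n\to\infty$ and then $\delta\to0$. We obtain
$$
\limsup_n E\|\widetilde\rho-\rho\|^2/R^*\le CL^{-d}\limsup_n M/R^*.
$$
Since $M\le CR^*$ and $M\le n\|f\|_\infty$, both asserted bounds follow from (S6) and Minkowski's inequality.

Finally, let $4k<d(d+2)$, and suppose that $R^*=O(n)$ along a subsequence. The lower bound on $B$ shows that $T_n/n^{1/(2k)}$ stays away from zero. By (6),
$$v(T_n)/n\ge c_f\min(T_n^d,\,T_n^{d+2}n^{-2/d})\to\infty,$$
a contradiction. ∎

### S6. *Proofs of Theorem 2 and Proposition 1*

We use stratification along a space-filling curve; compare He & Owen (2016). Let $\rho'\in L^2$ be an intensity on $[-1,1]^d$ with mass at most $m$, where $m\ge1$. Take a $1/d$-Hölder map $\Gamma:[0,1]\to[-1,1]^d$ that preserves the uniform distribution, such as the Hilbert curve.

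Cut $[0,1]$ into at most $m+1$ intervals $I_i$, each of mass one under $2^d\rho'\circ\Gamma$, except that the last may have smaller mass. Draw one point independently from the normalized restriction to each interval, retaining the last with probability equal to its mass. The images under $\Gamma$ form a strongly Rayleigh process with intensity $\rho'$. On $\mathbb R^{2d}$, its measure $\nu$ is $\sum_i\rho_i\otimes\rho_i$, where $\rho_i$ is the intensity of the $i$th point. Hence
$$
s(t)\le1+\sum_i\min(1,Ct^2|I_i|^{2/d})\le
\begin{cases}C(1+m^{1-2/d}t^2),&d\ge2,\\ C(1+t),&d=1.\end{cases}\tag{S7}
$$
The first case uses concavity, and the second uses $\min(1,x^2)\le x$.

*Proof of Theorem 2.* Since $4k>d(d+2)$ and $k\ge2$, we can choose
$$
\frac1{2k}<\gamma_0<\gamma_1<\min\Big\{\frac12,\frac2{d(d+2)}\Big\}.
$$
Fix a smooth density $f$ supported in $[-1,1]^d$ with $f(0)>0$. Fix also a nonzero smooth compactly supported $\varphi$ with $0\le\varphi\le f(0)/2$. Put $\ell=m^{-\gamma_1}$ and $\varphi_\ell=\varphi(\cdot/\ell)$.

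For large $m$, let $X'$ be the stratified process with intensity $m(f-\varphi_\ell)$. Form $X_0$ by adding an independent Poisson process with intensity $m\varphi_\ell$. Form $X_1$ in the same way with intensity $(1+\varepsilon)m\varphi_\ell$, where
$$\varepsilon=a(m\ell^d)^{-1/2},\qquad a^2=\delta\log m,$$
and $\delta>0$ is chosen below. Then $\varepsilon\to0$. Both processes belong to $\mathcal R_d$ and have at most $2m$ expected points. Their intensities $\rho_0=mf$ and $\rho_1$ are smooth, and
$$\Delta^2=\|\rho_1-\rho_0\|^2=\|\varphi\|^2a^2m.$$

The function $v$ is additive under independent superposition. By (S7), there is $\gamma>0$ such that $X'$ contributes $O(m^{1-\gamma})$ to $v(t)$ for all $t\le\ell^{-1}\log m$. Apply Lemma 3(b) to $X_0$ at $t=m^{\gamma_0}$. After decreasing $\gamma$ if necessary, we obtain
$$
R_0^*\le C\{m^{2-2k\gamma_0}+m^{1-d(\gamma_1-\gamma_0)}+m^{1-\gamma}\}\le Cm^{1-\gamma}.
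$$
For $X_1$, the choice $t=a^{2/(2k+d)}/\ell$ gives
$$
R_1^*\le C\{a^2m(t\ell)^{-2k}+m(t\ell)^d+m^{1-\gamma}\}\le Cma^{2d/(2k+d)}.
$$

Under the first law, the likelihood ratio of the Poisson components has second moment $\exp(a^2\int\varphi)$. Choose $\delta$ so that this equals $m^{\gamma/2}$.

If the risk of $\check\rho$ under $X_0$ exceeds $R_0^*\log m$, we are done. Otherwise, by Markov's inequality, the event $\|\check\rho-\rho_0\|\ge\Delta/2$ has probability $O(m^{-\gamma})$ under $X_0$. By Cauchy–Schwarz, it has probability $O(m^{-\gamma/4})$ under $X_1$. These bounds are uniform in $\check\rho$. For large $m$, the risk under $X_1$ is therefore at least
$$\Delta^2/8\ge ca^{4k/(2k+d)}R_1^*,$$
which is the claim. ∎

*Proof of Proposition 1.* Averaging over the thinning and substituting $\alpha^{(2)}=\rho\otimes\rho-\nu$ gives
$$
E\{\mathrm{CV}_p(\theta)\}+\|\rho\|^2=\|\kappa_\theta*\rho-\rho\|^2+\frac{n\|\kappa_\theta\|^2}{1-p}+\int_{\mathbb R^{2d}}(2\kappa_\theta-\kappa_\theta*\kappa_\theta)(x-y)\,\mathrm d\nu .
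$$
The integral lies between $-n\|\kappa_\theta\|^2$ and $2n\kappa_\theta(0)$. The whole expression is thus comparable to $n^2\min(1,\theta^4)+n\theta^{-d}$. Hence $\theta_n\asymp n^{-1/(d+4)}$.

For $d=2$, the squared bias alone gives $R(\theta_n)\ge cn^{4/3}$. For the stratified process with intensity $nf$, (S7) and Lemma 3(b) at $t=n^{1/4}$ give $R^*\le Cn$. ∎
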